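# A SARD-TYPE THEOREM FOR CALMNESS AND METRIC SUBREGULARITY OF MONOTONE AND POTENTIAL VARIATIONAL SYSTEMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution map $S$ of a finite-dimensional generalized equation $0\in f(x,y)+Q(y)$, where $Q$ is maximal monotone and $f$ is a $C^1$ mapping with surjective derivative in the parameter $x$. Such a map may be nowhere metrically regular. We prove that it is generically metrically subregular, with no smoothness, polyhedrality, or tameness of $Q$: the solutions occurring in any nonempty open piece of the graph of $S$ form a rectifiable set of some integer dimension $k$, and for $\mathcal H^k$-almost every such solution, subregularity holds at all the corresponding points of the piece. The analogous statement for calmness, with parameters in place of solutions, holds if $S$ is convex-valued or if the system is the stationarity condition for the sum of a $C^2$ function and a convex one. In both cases the exact bounds over a compact part of the piece have an integrable majorant. Without either additional assumption, $S$ can be nowhere calm. We also extend Mignot's differentiability theorem to relative interior points of the multivalued images of a maximal monotone operator.

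*Keywords:* Parametric variational systems; Metric subregularity; Calmness; Error bounds; Maximal monotone operators; Sard's theorem

## 1 Introduction

We consider *parametric generalized equations*

$$0\in f(x,y)+Q(y) \tag{1.1}$$

with parameter $x\in\mathbb R^m$, decision variable $y\in\mathbb R^n$, a $C^1$ *base* $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$, and a maximal monotone *field* $Q:\mathbb R^n\rightrightarrows\mathbb R^n$. They include variational inequalities over arbitrary closed convex sets and KKT systems of conic programs. Our subject is the stability of the *solution map*

$$S(x):=\{y\in\mathbb R^n\mid 0\in f(x,y)+Q(y)\} \tag{1.2}$$

when the partial derivative $\nabla_xf$ is surjective.

Mordukhovich [13] and Aragón Artacho and Mordukhovich [3] showed that metric regularity of $S$ forces $Q$ to be locally single-valued. It can therefore fail on a whole open piece of the graph of $S$, which is called in [3] the failure of *weak* metric regularity. The same paper observes that this obstruction does not apply to the *one-point* property of metric subregularity, which it reduces to calmness of $Q$. It also shows that calmness of $S$ cannot be decided by linearization. This leaves a basic question. *For a general field, must the one-point properties hold somewhere in every open piece of the graph, and if so, how often?*

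Positive answers are known for structured data: polyhedral mappings [16], special convex functions [23], and semialgebraic or tame systems [6, 9]. Other generic results concern Lebesgue almost every parameter [20] or Lebesgue almost every $y$ [12]. Results of the latter kind are void in the situation at issue. If $S$ is the projection onto a closed convex set, for instance, then all exterior parameters are sent into the boundary, a Lebesgue null set. It does not suffice either that monotone graphs have tangent spaces almost everywhere [17]. At a nonisolated solution, calmness is an estimate that must be uniform along the solution set, and a derivative at one point does not control it.

We answer the question by measuring each projection of the graph in its own dimension. Let $W$ be any nonempty relatively open subset of $\operatorname{gph}S$ on which $\nabla_xf$ is surjective.

- The solutions occurring in $W$ form a rectifiable set of some integer dimension $k$. For $\mathcal H^k$-almost every such $y$, the map $S$ is metrically subregular at *every* $(x,y)\in W$ (Theorem 5.1).
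- Suppose in addition that $S$ is convex-valued, as it is when $f(x,\cdot)$ is monotone, or that $f=\nabla_y\psi$ and $Q=\partial\varphi$ with $\psi\in C^2$ and $\varphi$ convex. Then the parameters occurring in $W$ form a rectifiable set of some integer dimension $k$. For $\mathcal H^k$-almost every such $x$, the map $S$ is calm at *every* $(x,y)\in W$, and $S(x)$ is there a manifold of dimension $m-k$ (Theorem 5.3).
- In both cases, the worst exact bound over a compact subset of $W$ has an $\mathcal H^k$-integrable majorant.
- Without an additional assumption, $S$ can be calm at no point of its graph, even if $f$ is linear and $Q$ is the Lipschitzian gradient of a convex function on $\mathbb R^3$ (Theorem 6.1).

Thus the weak form of subregularity never fails in this setting, and the weak form of calmness never fails for monotone or potential systems. When the projection has positive Lebesgue measure, the first three assertions are routine consequences of Rademacher's theorem and the area formula. The content lies in the lower dimensions. There we obtain a theorem of Sard's type for mappings that are only Lipschitzian, a class in which such theorems are generally false [11, 21].

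The proof has two parts. First, for an arbitrary Lipschitzian mapping, flatness of a fiber implies an error bound for almost every value. This gives a counterpart of Mignot's theorem [12] on each of the singular sets of a monotone operator, whose rectifiability is known from [1, 22]. Second, the typical fibers in our systems are flat and have no relative boundary. For gradient mappings this developability goes back to Hartman and Nirenberg [8] in the smooth case and to Jerrard and Pakzad [10] in Sobolev classes. We give a direct proof, following the slicing idea of [10], that also covers nonsymmetric monotone systems.

Section 2 collects definitions and tools. The two parts of the proof occupy Sections 3 and 4. Section 5 contains the main theorems and their consequences for prox-regular functions and KKT systems. Section 6 is devoted to counterexamples.

We use the notation of [3, 19]. Norms are Euclidean, $\mathbb B_r(z)$ is a closed ball, $d(z,C)$ is the distance to $C$, $\operatorname{ri}$ is the relative interior, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure.

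## 2 Basic Definitions and Preliminaries

**Definition 2.1. (Calmness and metric subregularity.)** A set-valued mapping $F$ is *calm* at $(\bar x,\bar y)\in\operatorname{gph}F$ if there is $\ell\ge0$ such that

$$d(y,F(\bar x))\le\ell\|x-\bar x\|\quad\text{for all }(x,y)\in\operatorname{gph}F\text{ near }(\bar x,\bar y).$$

It is *metrically subregular* at this point if there is $\ell\ge 0$ such that $d(x,F^{-1}(\bar y))\le\ell\, d(\bar y,F(x))$ for all $x$ near $\bar x$. The infima of these constants are the *exact bounds* $\operatorname{clm}F(\bar x,\bar y)$ and $\operatorname{subreg}F(\bar x,\bar y)$.

Subregularity of $F$ is equivalent to calmness of $F^{-1}$, with the same exact bound [5, Theorem 3H.3].

For a linear operator $\Lambda$ of rank $k$, put

$$\kappa(\Lambda):=\sup\{d(h,\ker\Lambda)\mid\|\Lambda h\|\le1\}.$$

This equals $0$ if $k=0$ and $1/\sigma_k(\Lambda)$ otherwise, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values.

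**Definition 2.2. (Flat and clean points.)** Let $\Omega\subset\mathbb R^m$ be open, let $G:\Omega\to\mathbb R^m$, and let $k\in\{0,\dots,m\}$.

(i) A point $z\in\Omega$ is *$k$-flat* if there is a subspace $K$ of dimension $m-k$ such that $G$ is constant on a neighborhood of $z$ in $z+K$.

(ii) It is *$k$-clean* if there is a linear operator $\Lambda$ of rank $k$ such that, for every $\varepsilon>0$,

$$\|G(z+h)-G(z)-\Lambda h\|\le\varepsilon\|\Lambda h\|\quad\text{for all }h\text{ near }0. \tag{2.1}$$

The remainder in (2.1) is compared with $\|\Lambda h\|$ rather than with $\|h\|$. For a gradient mapping this is a nonsmooth form of the Morse–Bott condition, whose relation to error bounds at minimizers of $C^2$ functions is studied in [14].

**Proposition 2.3. (Subregularity at clean points.)** *If $z$ is $k$-clean, then $G$ is differentiable at $z$ with $\nabla G(z)=\Lambda$, the fiber $G^{-1}(G(z))$ coincides with $z+\ker\Lambda$ near $z$, and $G$ is metrically subregular at $(z,G(z))$ with exact bound $\kappa(\Lambda)$.*

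*Proof.* Differentiability is immediate. For small $h$, (2.1) gives

$$(1-\varepsilon)\|\Lambda h\|\le\|G(z+h)-G(z)\|\le(1+\varepsilon)\|\Lambda h\|.$$

This identifies the fiber near $z$, so that $d(z+h,G^{-1}(G(z)))=d(h,\ker\Lambda)$ for small $h$. The same inequalities then yield the exact bound. $\square$

A set is *countably $k$-rectifiable* if it is covered by countably many Lipschitzian images of subsets of $\mathbb R^k$. If its $\mathcal H^k$-measure is also positive, we call it *rectifiable of dimension $k$*. A countable union of rectifiable sets of dimensions $k_i$ is rectifiable of dimension $k=\max k_i$, and the members with $k_i<k$ are $\mathcal H^k$-null.

The following facts are contained in [7, 3.2.2, 3.2.3, 3.2.22].

**Proposition 2.4. (Area and coarea.)** *Let $1\le k\le m$, let $g$ be a locally Lipschitzian mapping from an open subset of $\mathbb R^k$ into $\mathbb R^m$, and let $E$ be the Borel set of points where $g$ has an injective derivative.*

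*(i) The images under $g$ of the complement of $E$ and of any Lebesgue null set are $\mathcal H^k$-null. If $\mathcal H^k(N)=0$, then $E\cap g^{-1}(N)$ is Lebesgue null.*

*(ii) The set $E$ is covered by countably many compact sets on each of which $g$ is bi-Lipschitzian.*

*(iii) If $G$ is locally Lipschitzian on an open set $\Omega\subset\mathbb R^m$ and $G(\Omega)\subset\mathbb R^m$ is countably $k$-rectifiable, then every Borel function $w\ge0$ satisfies*

$$\int_\Omega w\,\sigma_1(\nabla G)\cdots\sigma_k(\nabla G)\,dz=\int_{G(\Omega)}\int_{G^{-1}(v)}w\,d\mathcal H^{m-k}\,d\mathcal H^k(v).$$

We also need some standard facts on a maximal monotone $Q$; see [19, Chapter 12]. Its values are closed and convex. The resolvent $J:=(I+Q)^{-1}$ and the mapping $I-J$ are nonexpansive on $\mathbb R^n$. The mapping $(y,v)\mapsto y+v$ is a homeomorphism of $\operatorname{gph}Q$ onto $\mathbb R^n$, and

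$$J^{-1}(y)=y+Q(y). \tag{2.2}$$

Finally, we use the following part of [3, Corollary 3.5(ii)].

**Proposition 2.5. (From fields to solution maps.)** *Let $(x,y)\in\operatorname{gph}S$, let $\nabla_xf(x,y)$ be surjective, and let $Q$ be calm at $(y,v)$ with $v:=-f(x,y)$. Then $S$ is metrically subregular at $(x,y)$ and*

$$\operatorname{subreg}S(x,y)\le\kappa(\nabla_xf(x,y))\,\big[\operatorname{clm}Q(y,v)+\|\nabla_yf(x,y)\|\big].$$

## 3 Metric Subregularity of Lipschitzian Mappings along Flat Fibers

A flat fiber need not carry an error bound, as $(z_1,z_2)\mapsto(z_1^3,0)$ shows. We now prove that this can happen only for a negligible set of values. The idea is to differentiate the family of flat pieces instead of the mapping. Such families are also used in [4] to disintegrate Lebesgue measure on the faces of a convex function.

**Theorem 3.1. (Flat points are clean for almost every value.)** *Let $G:\Omega\to\mathbb R^m$ be locally Lipschitzian on an open set $\Omega\subset\mathbb R^m$, and let $k\in\{0,\dots,m\}$. There is a set $N$ with $\mathcal H^k(N)=0$ such that every $k$-flat point $z$ with $G(z)\notin N$ is $k$-clean. For each such $z$, the function $\kappa(\nabla G(\cdot))$ is convex on a neighborhood of $z$ in $z+\ker\nabla G(z)$.*

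*Proof.* The case $k=0$ is trivial. Let $k\ge1$ and $l:=m-k$.

*Step 1: Reduction to a box.* Let $z$ be $k$-flat with subspace $K$. After permuting coordinates, write points as $(s,t)\in\mathbb R^k\times\mathbb R^l$ so that $K$ is the graph of a linear function of $t$. There are closed boxes $B\subset\mathbb R^k$ and $T\subset\mathbb R^l$ with rational vertices such that $z\in\operatorname{int}(B\times T)$, $B\times T\subset\Omega$, and the part of $z+K$ over $T$ is the graph of an affine mapping $T\to B$ on which $G$ is constant. There are only countably many choices of the permutation and the boxes, so we fix one.

Let $M$ be a Lipschitz constant of $G$ on a neighborhood of $B\times T$. Denote by $\mathcal L$ the compact set of affine mappings $\ell:T\to B$ for which $G(\ell(t),t)$ is independent of $t$, and call this common value $v(\ell)$.

*Step 2: Lipschitzian parameterization.* Fix affinely independent points $t_0,\dots,t_l\in T$ and apply Proposition 2.4(i),(ii) to each mapping $G(\cdot,t_i)$. After an $\mathcal H^k$-null set of values $v(\ell)$ is discarded, the remaining $\ell$ are covered by countably many compact families

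$$\mathcal L'=\{\ell\in\mathcal L\mid\ell(t_i)\in E_i\text{ for }i=0,\dots,l\},$$

where $E_i$ is compact and $G(\cdot,t_i)$ is bi-Lipschitzian on $E_i$. Fix such a family. An affine mapping is controlled by its values at the $t_i$, so there is $c>0$ with

$$c\max_T\|\ell-\ell'\|\le\|v(\ell)-v(\ell')\|\le M\|\ell(t)-\ell'(t)\|\quad\text{for all }\ell,\ell'\in\mathcal L',\ t\in T. \tag{3.1}$$

Hence $\mathcal L'=\{\ell_a\mid a\in A\}$ for a compact set $A\subset\mathbb R^k$, where $\ell_a(t_0)=a$, and both $a\mapsto\ell_a$ and $a\mapsto v_a:=v(\ell_a)$ are Lipschitzian. Extend them to Lipschitzian mappings on $\mathbb R^k$, the first with values in the space of affine mappings. Almost every $a\in A$ is a density point of $A$ at which both extensions are differentiable. Discard the values $v_a$ at the other points, which form an $\mathcal H^k$-null set. Let $N$ consist of all the discarded values.

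*Step 3: A uniform expansion.* Consider a remaining point $\bar a\in A$ and write $\bar\ell:=\ell_{\bar a}$, $\bar v:=v_{\bar a}$. As $e\to0$ we have $d(\bar a+e,A)=o(\|e\|)$ and

$$\ell_{\bar a+e}(t)=\bar\ell(t)+P(t)e+o(\|e\|),\qquad v_{\bar a+e}=\bar v+Ve+o(\|e\|),$$

uniformly in $t\in T$. Here $V$ is linear and the $k\times k$ matrix $P(t)$ is affine in $t$. Passing to the limit in (3.1) along points of $A$ gives

$$c\|e\|\le\|Ve\|\le M\|P(t)e\|\quad\text{for all }e\in\mathbb R^k,\ t\in T.$$

Thus $V$ is injective, and $P(t)$ has a uniformly bounded inverse.

Given $t\in T$ and a small $h\in\mathbb R^k$, choose $a\in A$ with $a=\bar a+P(t)^{-1}h+o(\|h\|)$. Then $\ell_a(t)=\bar\ell(t)+h+o(\|h\|)$. Since $G$ is Lipschitzian and $G(\ell_a(t),t)=v_a$, we obtain

$$G(\bar\ell(t)+h,t)=\bar v+VP(t)^{-1}h+o(\|h\|)\quad\text{uniformly in }t\in T. \tag{3.2}$$

Now let $z=(\bar\ell(t),t)$ with $t\in\operatorname{int}T$. For $z'=(s',t')$ we have $s'-\bar\ell(t')=\Pi(z'-z)$, where $\Pi$ is a linear surjection onto $\mathbb R^k$ whose kernel $K$ is parallel to the graph of $\bar\ell$. Apply (3.2) at $t'$ with $h=\Pi(z'-z)$ and use the continuity of $P(\cdot)^{-1}$. This proves (2.1) with $\Lambda_t:=VP(t)^{-1}\Pi$, so $z$ is $k$-clean.

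Finally, $\Lambda_t$ sends $(P(t)e,0)$ to $Ve$. Therefore

$$\kappa(\Lambda_t)=\max_{\|Ve\|\le1}d\big((P(t)e,0),K\big),$$

which is a convex function of $t$. $\square$

**Corollary 3.2. (Mignot's theorem on the singular sets.)** *Let $Q:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone and let $k\in\{0,\dots,n\}$. For $\mathcal H^k$-almost every $y$ with $\dim Q(y)=n-k$, and for every $v\in\operatorname{ri}Q(y)$, the resolvent $J$ is differentiable at $y+v$ with rank $k$, and $Q$ is calm at $(y,v)$ with*

$$\operatorname{clm}Q(y,v)\le\kappa(\nabla J(y+v)). \tag{3.3}$$

*Proof.* By (2.2), the points $y+v$ in question are $k$-flat for $J$. By Theorem 3.1 they are $k$-clean outside an $\mathcal H^k$-null set of $y$. Estimate (3.3) holds at any clean point $y+v$. Indeed, since $I-J$ is nonexpansive, every $(y',v')\in\operatorname{gph}Q$ satisfies

$$d(v',Q(y))\le d(y'+v',J^{-1}(y)),$$

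and it remains to use Proposition 2.3 and $J(y'+v')=y'$. $\square$

For $k=n$ this is the resolvent form of Mignot's theorem. The case $k<n$ has the following meaning for convex problems with nonunique solutions.

**Corollary 3.3. (Quadratic growth at nonunique minimizers.)** *Let $\varphi$ be a proper lower semicontinuous convex function on $\mathbb R^n$, let $M(v):=\operatorname{argmin}(\varphi-\langle v,\cdot\rangle)$, and let $k\in\{0,\dots,n\}$. For $\mathcal H^k$-almost every $v$ with $\dim M(v)=n-k$, and for every $\bar y\in\operatorname{ri}M(v)$, there is $c>0$ such that*

$$\varphi(y)\ge\varphi(\bar y)+\langle v,y-\bar y\rangle+c\,d^2(y,M(v))\quad\text{for all }y\text{ near }\bar y.$$

*Proof.* Apply Corollary 3.2 to $M=(\partial\varphi)^{-1}$. Subregularity of $\partial\varphi$ at $(\bar y,v)$ is equivalent to the stated inequality by [2, Theorem 2.1]. $\square$

## 4 A Sard-Type Theorem for Mappings with Convex Fibers or Symmetric Derivatives

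This section deals with locally Lipschitzian mappings $G:\Omega\to\mathbb R^m$ that satisfy one of the following conditions:

**(F)** Every fiber of $G$ is the intersection of $\Omega$ with a convex set.

**(S)** The matrix $\nabla G(z)$ is symmetric for almost every $z\in\Omega$.

Both conditions pass to open subsets of $\Omega$. We write $\Omega_k$ for the Borel set of points where $G$ has a derivative of rank $k$.

In the next two lemmas, *$\Omega$ is an open coordinate cube, $G$ is Lipschitzian, $0<k<m$, and $\operatorname{rank}\nabla G\le k$ almost everywhere.*

For $k$-element sets $\alpha,\beta\subset\{1,\dots,m\}$, let $\Delta_{\alpha\beta}$ be the minor of $\nabla G$ with rows $\alpha$ and columns $\beta$. For $j\notin\beta$, define a bounded vector field $\xi_{\alpha\beta j}$ by the identity

$$\langle\xi_{\alpha\beta j},\nabla\zeta\rangle=\det\frac{\partial(G_\alpha,\zeta)}{\partial(z_\beta,z_j)}\quad\text{for all smooth }\zeta.$$

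We set these minors and fields equal to zero outside $\Omega_k$, which changes them only on a null set.

Let $z\in\Omega_k$ and $K:=\ker\nabla G(z)$. Choose $\beta$ so that the coordinate subspace $\mathbb R^\beta$ is complementary to $K$. The vectors $b_j\in K\cap(e_j+\mathbb R^\beta)$, $j\notin\beta$, form a basis of $K$, and a column operation gives

$$\xi_{\alpha\beta j}(z)=\Delta_{\alpha\beta}(z)\,b_j,\qquad\text{with }\Delta_{\alpha\beta}(z)\ne0\text{ for at least one }\alpha. \tag{4.1}$$

We also have

$$\int_\Omega\theta(G)\,\langle\xi_{\alpha\beta j},\nabla\zeta\rangle\,dz=0\quad\text{for all }\theta\in C^1(\mathbb R^m),\ \zeta\in C_c^\infty(\Omega). \tag{4.2}$$

Indeed, $\det\partial(G_\alpha,\eta)/\partial(z_\beta,z_j)$ has integral zero for every Lipschitzian $\eta$ with compact support, by Stokes' theorem and mollification. Take $\eta=\zeta\,\theta(G)$. The term containing $\nabla(\theta\circ G)$ vanishes, because this vector lies in the row space of $\nabla G$, whose dimension is at most $k$.

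**Lemma 4.1. (The range of the derivative depends only on the value.)** *There is a Borel mapping $R$ from $\mathbb R^m$ to the subspaces of $\mathbb R^m$ such that the range of $\nabla G(z)$ equals $R(G(z))$ for almost every $z\in\Omega_k$.*

*Proof.* Fix $\beta$ and write $z=(s,t)\in\Omega'\times\Omega''$ with $s=z_\beta$. For an index set $\alpha$ and $\zeta\in C_c^\infty(\Omega')$, let $\nu_t$ be the image of the signed measure $\zeta(s)\Delta_{\alpha\beta}(s,t)\,ds$ under $G(\cdot,t)$. Using (4.2) with test functions $\zeta(s)\chi(t)$, we see that the distributional gradient of $t\mapsto\int\theta\,d\nu_t$ is bounded by $C_\zeta\sup|\theta|$.

Let $\zeta$ run through a countable family dense in $L^1(\Omega')$, and let $\theta$ run through a countable family of smooth functions dense in the unit ball of $C_0(\mathbb R^m)$. We obtain a set $T\subset\Omega''$ of full measure such that, for all these $\zeta$ and all $\alpha$,

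$$\|\nu_t-\nu_{t'}\|_{\rm TV}\le C_\zeta\|t-t'\|\quad\text{for all }t,t'\in T.$$

Choose a dense sequence $(t_i)$ in $T$. Then every $\nu_t$ with $t\in T$ is concentrated on the $\sigma$-compact set $\bigcup_iG(\Omega'\times\{t_i\})$. By the density of the functions $\zeta$, each $\Delta_{\alpha\beta}$ vanishes almost everywhere outside the preimage of this set. Taking the union over $\beta$, we find a countable union $\Sigma$ of images of coordinate $k$-dimensional slices such that $G(z)\in\Sigma$ for almost every $z\in\Omega_k$.

By Proposition 2.4, $\Sigma$ is, up to an $\mathcal H^k$-null set, a countable disjoint union of Borel sets $\Sigma_i=g_i(E_i)$. Here $g_i$ is a slice of $G$ that is bi-Lipschitzian on the Borel set $E_i$ and has an injective derivative at each of its points. For $s\in E_i$, let $R(g_i(s))$ be the range of $\nabla g_i(s)$, and put $R:=\{0\}$ elsewhere.

Let $g$ be any coordinate $k$-dimensional slice of $G$. On $g^{-1}(\Sigma_i)$ we have $g=g_i\circ h$ for a Lipschitzian mapping $h$ with values in $E_i$. By the chain rule at density points, the range of $\nabla g$ is contained in $R(g)$ almost everywhere on this set, with equality where $\nabla g$ is injective. The null part of $\Sigma$ can be ignored by Proposition 2.4(i). Every point of $\Omega_k$ lies on a slice whose derivative there is injective, so Fubini's theorem completes the proof. $\square$

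**Lemma 4.2. (Flatness at maximal rank.)** *Assume (F) or (S), and let $\lambda$ be Lebesgue measure restricted to $\Omega_k$. Then every point of $\Omega\cap\operatorname{supp}\lambda$ is $k$-flat.*

*Proof.* We may suppose that $\lambda\ne0$. Disintegrate $\lambda=\int\lambda_v\,d\mu(v)$, where $\mu$ is the image of $\lambda$ under $G$ and $\lambda_v$ is a probability measure concentrated on $\Omega_k\cap G^{-1}(v)$. By (4.2) and the separability of $C^1_c(\Omega)$, for $\mu$-almost every $v$ we have

$$\int\langle\xi_{\alpha\beta j},\nabla\zeta\rangle\,d\lambda_v=0\quad\text{for all }\alpha,\beta,j\text{ and all }\zeta\in C_c^\infty(\Omega). \tag{4.3}$$

We claim that, for $\mu$-almost every $v$, there is a subspace $K_v$ with $\ker\nabla G=K_v$ at $\lambda_v$-almost every point. Under (S), Lemma 4.1 gives $K_v=R(v)^\perp$.

Under (F), let $K_v$ be parallel to the affine hull of the convex set $G^{-1}(v)$. Clearly $K_v\subset\ker\nabla G(z)$ at each point of differentiability in this fiber. If $e\perp K_v$, then $\langle e,\cdot\rangle$ equals a constant $c$ on the fiber. Testing (4.3) with $(\langle e,z\rangle-c)\zeta(z)$ shows that $\langle\xi_{\alpha\beta j},e\rangle=0$ at $\lambda_v$-almost every point. By (4.1), this gives the opposite inclusion and proves the claim.

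Fix such a $v$ and choose $\mathbb R^\beta$ complementary to $K_v$. The vectors $b_j$ in (4.1) are now constant. Hence (4.3) says that each measure $\Delta_{\alpha\beta}\lambda_v$ has zero distributional derivatives along $K_v$. Since $\Omega$ is convex, the support of this measure in $\Omega$ is a union of sections $(z+K_v)\cap\Omega$. These supports lie in $G^{-1}(v)$, and by (4.1) their union over $\alpha$ has full $\lambda_v$-measure.

Let $Z$ be the set of $z\in\Omega$ such that $G$ is constant on $(z+K)\cap\Omega$ for some subspace $K$ of dimension $m-k$. It is closed in $\Omega$, because $G$ is continuous and the Grassmannian is compact. We have shown that it has full $\lambda$-measure. Thus it contains $\Omega\cap\operatorname{supp}\lambda$. $\square$

**Theorem 4.3. (Almost every value is clean.)** *Let $\Omega\subset\mathbb R^m$ be nonempty and open, and let $G:\Omega\to\mathbb R^m$ be locally Lipschitzian and satisfy (F) or (S). Let $k$ be the largest integer for which $\Omega_k$ has positive Lebesgue measure. Then:*

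*(i) The set $G(\Omega)$ is rectifiable of dimension $k$.*

*(ii) For $\mathcal H^k$-almost every $v\in G(\Omega)$, all points of $G^{-1}(v)$ are $k$-clean.*

*(iii) For each compact $C\subset\Omega$ there is an $\mathcal H^k$-integrable function $\rho$ such that, for $\mathcal H^k$-almost every $v$, we have $\kappa(\nabla G(z))\le\rho(v)$ for all $z\in C\cap G^{-1}(v)$.*

*Proof.* We use induction on $k$. If $k=0$, then $G$ is locally constant and all the assertions are clear.

Let $k\ge1$, and let $Z$ be the support in $\Omega$ of Lebesgue measure restricted to $\Omega_k$. On the open set $\Omega\setminus Z$ the rank is less than $k$ almost everywhere. By induction, $G(\Omega\setminus Z)$ is empty or rectifiable of smaller dimension, and hence is $\mathcal H^k$-null.

Every point of $Z$ is $k$-flat. This is trivial for $k=m$ and follows from Lemma 4.2 on small cubes for $k<m$. Theorem 3.1 now yields (ii).

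The flat piece through a point of $Z$ meets a coordinate $k$-dimensional slice whose fixed coordinates are rational. Thus $G(Z)$ is countably $k$-rectifiable. By Fubini's theorem, some slice of $G$ has an injective derivative on a set of positive measure. Proposition 2.4(i) gives $\mathcal H^k(G(\Omega))>0$, which proves (i).

For (iii), choose $r>0$ with $C_r:=C+\mathbb B_r(0)\subset\Omega$, and let $M$ bound $\|\nabla G\|$ on $C_r$. Put $w:=\kappa(\nabla G)$ on $C_r\cap\Omega_k$ and $w:=0$ elsewhere. Take $v$ outside both $G(\Omega\setminus Z)$ and the null set of Theorem 3.1. Let $z\in C\cap G^{-1}(v)$ and $K:=\ker\nabla G(z)$.

The fiber is closed in $\Omega$ and coincides near each of its points with a plane of dimension $m-k$. Hence the points of the disc $(z+K)\cap\mathbb B_r(z)$ near which it coincides with $z+K$ form an open and closed subset of the disc. So the fiber contains the whole disc. By Theorem 3.1, $w$ is convex there, and its value at the center does not exceed its mean:

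$$\kappa(\nabla G(z))\le\rho(v):=\frac1{\omega\,r^{m-k}}\int_{G^{-1}(v)}w\,d\mathcal H^{m-k},$$

where $\omega$ is the volume of the unit ball of $\mathbb R^{m-k}$. Since $\kappa=1/\sigma_k$ on $\Omega_k$, Proposition 2.4(iii) gives

$$\int\rho\,d\mathcal H^k\le\frac{M^{k-1}\operatorname{vol}(C_r)}{\omega\,r^{m-k}}<\infty.\qquad\square$$

## 5 Generic Metric Subregularity and Calmness of Solution Maps

We return to (1.1) and (1.2), with $f$ of class $C^1$ and $Q$ maximal monotone. Subregularity requires no relation between the base and the field.

**Theorem 5.1. (Generic metric subregularity of solution maps.)** *Let $W$ be a nonempty relatively open subset of $\operatorname{gph}S$ on which $\nabla_xf$ is surjective, and let $E:=\{y\mid(x,y)\in W\text{ for some }x\}$. Then:*

*(i) The set $E$ is rectifiable of some dimension $k\in\{0,\dots,n\}$.*

*(ii) For $\mathcal H^k$-almost every $y\in E$ and every $x$ with $(x,y)\in W$, the map $S$ is metrically subregular at $(x,y)$. Moreover, $\dim Q(y)=n-k$ and $-f(x,y)\in\operatorname{ri}Q(y)$.*

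*(iii) For each compact $C\subset W$ there is an $\mathcal H^k$-integrable function $\rho$ such that, for $\mathcal H^k$-almost every $y$, we have $\operatorname{subreg}S(x,y)\le\rho(y)$ whenever $(x,y)\in C$.*

*Proof.* The graph of $S$ is the preimage of $\operatorname{gph}Q$ under $(x,y)\mapsto(y,-f(x,y))$. This mapping is a submersion near $W$, so it sends $W$ onto a relatively open subset of $\operatorname{gph}Q$. Consequently

$$\Omega:=\{y-f(x,y)\mid(x,y)\in W\}$$

is open in $\mathbb R^n$, and $J(\Omega)=E$. By (2.2), the restriction of $J$ to $\Omega$ satisfies (F). Theorem 4.3 gives (i) and shows that, for almost every $y\in E$, all the points $z=y-f(x,y)$ with $(x,y)\in W$ are $k$-clean.

At such a point, the convex set $y+Q(y)$ coincides locally with a plane of dimension $n-k$. This gives the last two claims in (ii). Subregularity follows from (3.3) and Proposition 2.5, which also give

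$$\operatorname{subreg}S(x,y)\le c\,\big[\kappa(\nabla J(z))+1\big]$$

with a constant $c$ that is uniform on $C$. If $k\ge1$, then $\kappa(\nabla J(z))\ge1$ because $J$ is nonexpansive, and (iii) follows from Theorem 4.3(iii). If $k=0$, then $J$ is locally constant on $\Omega$. Only finitely many $y$ occur in $C$, and (iii) holds again. $\square$

The failure of metric regularity is interpreted in [3, Remark 4.5] as ill-posedness of recovering the parameter from an observed solution. Theorem 5.1 says that this inverse problem is calm for almost every observation occurring in $W$, at all the compatible parameters in $W$.

To treat calmness of $S$, we parameterize its graph in a way that keeps track of the solution sets.

**Lemma 5.2. (Lipschitzian charts of the graph.)** *Let $(\bar x,\bar y)\in\operatorname{gph}S$, and let $A:=\nabla_xf(\bar x,\bar y)$ be surjective. There is $\varepsilon>0$ with the following property. If $H:\mathbb R^m\times\mathbb R^n\to\mathbb R^m$ is of class $C^1$ and*

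$$\nabla_xH(\bar x,\bar y)=-\varepsilon I,\qquad\nabla_yH(\bar x,\bar y)=A^*, \tag{5.1}$$

*then, for every sufficiently small open ball $O$ centered at $(\bar x,\bar y)$, the mapping $H$ sends $O\cap\operatorname{gph}S$ bijectively onto an open set $\Omega\subset\mathbb R^m$. Its inverse $z\mapsto(G(z),\hat y(z))$ is Lipschitzian.*

*Proof.* Choose $\varepsilon$ so that $L:=\varepsilon^{-1}AA^*+\nabla_yf(\bar x,\bar y)$ has a positive definite symmetric part. The mapping $(x,y)\mapsto(H(x,y),y)$ is a local $C^1$ diffeomorphism. Write its inverse as $(z,y)\mapsto(\chi(z,y),y)$. In these coordinates (1.1) becomes

$$0\in f(\chi(z,y),y)+Q(y), \tag{5.2}$$

and the derivative of the new base in $y$ at the reference point is $L$.

The partial linearization $f(\bar x,\bar y)+L(\cdot-\bar y)+Q$ is maximal and strongly monotone, so its inverse is single-valued and Lipschitzian on $\mathbb R^n$. Under this condition, Robinson's implicit function theorem ([15], [5, Section 2B]) states that the solutions of (5.2) near the reference point form the graph of a Lipschitzian function $\hat y$ defined near $H(\bar x,\bar y)$. It remains to put $G(z):=\chi(z,\hat y(z))$. $\square$

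We consider two classes of systems.

**(C)** *Convex-valued systems:* every set $S(x)$ is convex.

**(P)** *Potential systems:* $f=\nabla_y\psi$ and $Q=\partial\varphi$, where $\psi$ is of class $C^2$ and $\varphi$ is proper, lower semicontinuous, and convex.

Condition (C) holds if each $f(x,\cdot)$ is monotone, since $S(x)$ is then the zero set of a maximal monotone operator. Condition (P) requires no convexity of $\psi$, so $S(x)$ may contain saddle points and local maximizers.

**Theorem 5.3. (Generic calmness of solution maps.)** *Assume (C) or (P). Let $W$ be a nonempty relatively open subset of $\operatorname{gph}S$ on which $\nabla_xf$ is surjective, and let $D:=\{x\mid(x,y)\in W\text{ for some }y\}$. Then:*

*(i) The set $D$ is rectifiable of some dimension $k\in\{0,\dots,m\}$.*

*(ii) For $\mathcal H^k$-almost every $x\in D$ and every $y$ with $(x,y)\in W$, the map $S$ is calm at $(x,y)$, and $S(x)$ is a $C^1$ manifold of dimension $m-k$ near $y$.*

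*(iii) For each compact $C\subset W$ there is an $\mathcal H^k$-integrable function $\rho$ such that, for $\mathcal H^k$-almost every $x$, we have $\operatorname{clm}S(x,y)\le\rho(x)$ whenever $(x,y)\in C$.*

*Proof.* Fix $(\bar x,\bar y)\in W$ and take $A$ and $\varepsilon$ from Lemma 5.2. We first choose $H$ so that Theorem 4.3 applies to $G$.

Under (C), put $H(x,y):=A^*y-\varepsilon x$. The fiber $G^{-1}(x)$ is the image of the convex set $O\cap(\{x\}\times S(x))$ under a linear mapping. Hence $G$ satisfies (F).

Under (P), put

$$H(x,y):=\nabla_x\psi(x,y)+Bx,\qquad B:=-\varepsilon I-\nabla^2_{xx}\psi(\bar x,\bar y).$$

Then (5.1) holds and $B$ is symmetric. The vector $\hat v(z):=-\nabla_y\psi(G(z),\hat y(z))$ belongs to $\partial\varphi(\hat y(z))$, and so

$$\langle\hat v(z),\hat y(z')-\hat y(z)\rangle\le\varphi(\hat y(z'))-\varphi(\hat y(z))\le\langle\hat v(z'),\hat y(z')-\hat y(z)\rangle.$$

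Thus $\varphi\circ\hat y$ is locally Lipschitzian, with gradient $(\nabla\hat y)^*\hat v$ almost everywhere. Consider the locally Lipschitzian function

$$u(z):=\langle z,G(z)\rangle-\psi(G(z),\hat y(z))-\varphi(\hat y(z))-\tfrac12\langle BG(z),G(z)\rangle.$$

Since $z=H(G(z),\hat y(z))$, almost everywhere we have

$$\nabla u=G+(\nabla G)^*(z-\nabla_x\psi-BG)-(\nabla\hat y)^*(\nabla_y\psi+\hat v)=G.$$

So $G$ is a gradient and satisfies (S).

In either case, shrink $O$ so that $W_0:=O\cap\operatorname{gph}S\subset W$ and $\nabla_yH$ is injective on $O$. The set of parameters occurring in $W_0$ is $G(\Omega)$. By Theorem 4.3 it is rectifiable of some dimension $k_0$, and $\mathcal H^{k_0}$-almost all its points have only $k_0$-clean preimages.

Let $(x,y)\in W_0$ be such that $z:=H(x,y)$ is $k_0$-clean, and let $M$ be a Lipschitz constant of $\hat y$. Since $\hat y$ maps $G^{-1}(x)$ into $S(x)$, any $(x',y')\in W_0$ with $z':=H(x',y')$ satisfies

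$$d(y',S(x))\le M\,d(z',G^{-1}(x)),\qquad G(z')=x'.$$

By Proposition 2.3, $S$ is calm at $(x,y)$ and

$$\operatorname{clm}S(x,y)\le M\,\kappa(\nabla G(z)). \tag{5.3}$$

Moreover, $H(x,\cdot)$ is a $C^1$ embedding near $y$. It carries a neighborhood of $y$ in $S(x)$ onto a neighborhood of $z$ in the plane $z+\ker\nabla G(z)$. Hence $S(x)$ is a $C^1$ manifold of dimension $m-k_0$ near $y$, and it is locally affine if $H$ is linear. Together with (5.3) and Theorem 4.3(iii), this proves the theorem for $W_0$.

Finally, cover $W$ by countably many such pieces, with dimensions $k_i$, and put $k:=\max k_i$. The pieces with $k_i<k$ project onto $\mathcal H^k$-null sets, which gives (i) and (ii). Each compact $C\subset W$ is a finite union of compact subsets of the pieces, which gives (iii). $\square$

Since $\mathcal H^k(E)>0$ in Theorem 5.1 and $\mathcal H^k(D)>0$ in Theorem 5.3, neither statement is ever void. In particular, the one-point analogues of weak metric regularity [3, Definition 4.1] hold around every point.

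**Corollary 5.4. (Weak subregularity and weak calmness.)** *If $\nabla_xf$ is surjective on $\operatorname{gph}S$, then $S$ is metrically subregular on a dense subset of its graph. Under (C) or (P), it is also calm on a dense subset of its graph.*

For perturbations of the right-hand side we obtain the following error bounds.

**Corollary 5.5. (Generic error bounds.)** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$, and let $W$ be a nonempty relatively open subset of $\operatorname{gph}F$. Assume one of the following:*

*(a) $F$ is maximal monotone.*

*(b) $F$ is the limiting subdifferential of a lower semicontinuous function $\varphi$ that is prox-regular and subdifferentially continuous at $y$ for $v$ whenever $(y,v)\in W$. This includes the gradients of all $C^{1,1}$ functions.*

*(c) $F$ is the KKT mapping*

$$F(w,p)=\big(\nabla\varphi_0(w)+\nabla g(w)^*p,\ -g(w)+\partial\vartheta^*(p)\big)$$

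*for minimizing $\varphi_0+\vartheta\circ g$, where $\varphi_0$ and $g$ are of class $C^2$ and $\vartheta$ is proper, lower semicontinuous, and convex.*

*Then the right-hand sides $v$ occurring in $W$ form a rectifiable set of some dimension $k$. For $\mathcal H^k$-almost every such $v$ and every $y$ with $(y,v)\in W$, the mapping $F$ is metrically subregular at $(y,v)$, and $F^{-1}(v)$ coincides near $y$ with an affine subspace of dimension $n-k$.*

*Proof.* In case (a), apply Theorem 5.3 under (C) with $f(x,y)=-x$ and $Q=F$.

In case (b), fix a point of $W$. For large $r$, the function $\varphi+\frac r2\|\cdot\|^2$ satisfies the subgradient inequality locally around the corresponding point of its subdifferential graph. By [18, Theorem 1], this graph then coincides locally with that of $\partial\hat\varphi$ for a proper lower semicontinuous convex $\hat\varphi$. Thus $F^{-1}$ is locally the solution map of a system (P) with $\psi(x,y)=-\frac r2\|y\|^2-\langle x,y\rangle$. Cover $W$ by countably many such pieces as above.

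In case (c), change the sign of the first component of $F$. The result is the sum of the gradient of $-\varphi_0(w)-\langle p,g(w)\rangle$ and the subdifferential of $(w,p)\mapsto\vartheta^*(p)$, so (P) applies again.

In all three cases the mapping $H$ in the proof of Theorem 5.3 is linear. Hence the solution sets are locally affine. $\square$

## 6 Failure of Calmness for General Systems with Monotone Fields

Unlike Theorem 5.1, Theorem 5.3 needs an additional assumption. Neither half of (P) suffices to produce even one point of calmness.

**Theorem 6.1. (Nowhere calm solution maps.)** *In each of the following settings there is a system (1.1), with a linear base and $\nabla_xf=-I$, whose solution map has a nonempty graph and is calm at no point of it:*

*(i) $m=n=3$, and $Q$ is the Lipschitzian gradient of a convex function.*

*(ii) $m=n=2$, $Q$ is Lipschitzian and monotone, and $f=\nabla_y\psi$ with $\psi$ quadratic.*

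*Proof.* Let $\mathcal M$ be the completely metrizable space of nondecreasing $1$-Lipschitzian functions on $\mathbb R$ with locally uniform convergence. We first find $a,b\in\mathcal M$ such that

$$g(w):=a(w_1)+b(w_2)$$

is metrically subregular at no point of $\mathbb R^2$.

For $q\in\mathbb N$, let $\mathcal U_q$ consist of the pairs $(a,b)$ such that, for each $w\in[-q,q]^2$, there are $w'\in\mathbb R^2$ and $r>0$ with

$$\|w'-w\|<\frac1q,\qquad\max_{\mathbb B_r(w')}g<g(w)<g(w')+\frac rq. \tag{6.1}$$

By compactness, $\mathcal U_q$ is open. Condition (6.1) implies

$$d(w',g^{-1}(g(w)))\ge r>q\,|g(w')-g(w)|.$$

Hence any pair in $\bigcap_q\mathcal U_q$ has the required property. By Baire's theorem, it suffices to prove that each $\mathcal U_q$ is dense.

Pairs whose difference quotients lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon\in(0,1/2)$ are dense, so fix such a pair $(a,b)$. Let $\tau$ be the continuous function that equals $j$ on $[j-\varepsilon/2,j+\varepsilon/2]$ for each integer $j$ and is affine on the intervals in between. Fix an integer $N>2q/\varepsilon$. For $\delta>0$, put

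$$\delta':=(1+1/N)\delta,\qquad\tilde a:=\delta\,\tau(a/\delta),\qquad\tilde b:=\delta'\tau(b/\delta').$$

These functions belong to $\mathcal M$ and differ from $a$ and $b$ by at most $\delta$. Let $\tilde g(w):=\tilde a(w_1)+\tilde b(w_2)$.

Given $w$, choose an integer $p$ with $0<\tilde g(w)-p\delta/N\le\delta/N$. Next choose an integer $j\equiv p\pmod N$ with $|j\delta'-b(w_2)|\le N\delta'$. The integer $i:=(p-j)/N-j$ satisfies

$$i\delta+j\delta'=p\delta/N,\qquad|i\delta-a(w_1)|\le(N+4)\delta.$$

The point $w':=(a^{-1}(i\delta),b^{-1}(j\delta'))$ therefore lies within $2(N+4)\delta/\varepsilon$ of $w$. On the ball of radius $r:=\varepsilon\delta/2$ around $w'$, the function $\tilde g$ equals $p\delta/N$. Since $\delta/N<r/q$, condition (6.1) holds for $\tilde g$ and all $w$ once $\delta$ is small. This proves density.

Now fix $a,b\in\mathcal M$ with $g$ nowhere subregular. For (i), take

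$$Q(y):=(a(y_1),b(y_2),0),\qquad f(x,y):=(y_3,-y_3,0)-x.$$

The field is the gradient of a separable convex function. Let $(\bar x,\bar y)\in\operatorname{gph}S$ and $\bar w:=(\bar y_1,\bar y_2)$. For $w$ near $\bar w$, the pair

$$x:=(\bar x_1,\,g(w)-\bar x_1,\,0),\qquad y:=(w_1,\,w_2,\,\bar x_1-a(w_1))$$

lies in $\operatorname{gph}S$ near $(\bar x,\bar y)$, and $\|x-\bar x\|=|g(w)-g(\bar w)|$. The first two coordinates of every point of $S(\bar x)$ lie in $g^{-1}(g(\bar w))$. Calmness of $S$ at $(\bar x,\bar y)$ would thus imply subregularity of $g$ at $\bar w$, a contradiction.

For (ii), take $Q(y):=2y+(g(y),0)$ and $\psi(x,y):=-\|y\|^2-\langle x,y\rangle$. The field is monotone because $g$ is $\sqrt2$-Lipschitzian. The map $S$ is the inverse of $y\mapsto(g(y),0)$, and so it is nowhere calm. $\square$

**Remark 6.2. (Sharpness of the conclusions.)** In the following examples $f(x,y)=-x$, so that $S=Q^{-1}$ and both (C) and (P) hold.

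(i) *The one-point properties cannot be replaced by neighborhood ones.* Let $h(t):=\int_0^t\mathbf 1_A$, where $A\subset\mathbb R$ and its complement have positive measure in every interval. Then $h$ is strictly increasing, and $h'=0$ on a dense set of positive measure. For $Q=h^{-1}$ the map $S$ is nowhere metrically regular, and for $Q=h$ it is nowhere Lipschitz-like. The same examples show that the exceptional points may have positive measure in the graph. It is their projection that is negligible.

(ii) *No higher integrability is available.* Let $Q(y):=ye^{-1/y^2}$ with $Q(0):=0$. Then $\operatorname{clm}S=S'$ away from the origin. This function is not in $L^p$ near the origin for any $p>1$, because $S$ is not Hölder continuous there.

(iii) *The relative interior is needed in Corollary 3.2.* If $Q$ is the inverse of $v\mapsto\max\{v,0\}^3$, then $Q(0)=(-\infty,0]$, but $Q$ is not calm at $(0,0)$.

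(iv) *Finite dimension is essential.* Let $T$ be a compact, positive, injective operator on $\ell_2$. Both $T$ and $T^{-1}$ are convex subdifferentials. The map $S$ is nowhere calm for $Q=T$ and nowhere metrically subregular for $Q=T^{-1}$.
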